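# Exponential Amplification of an Omitted Dependency in Multi-Source Weak Supervision Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In data programming, a label model combines the votes of labeling functions (LFs), and the user decides which dependencies between them to model. Rühling Cachay, Boecking and Dubrawski (2021) bound the cost of a wrong decision by the strength of the mismatched dependencies plus the error in the learned weights. We show that the second term can be exponentially larger than the first. We construct a model with at most $M$ *fixing* and *negated* dependencies in which omitting a single one, of strength $s$, moves a maximum likelihood accuracy weight by $sM^{\Omega(M)}$. Suppose that $m$ accurate, independent LFs are also present. Then modeling all of the dependencies, or none, gives error $e^{-\Omega(m)}$. Modeling all but that one gives error $\Omega(s^2/m)$, and the cross-entropy can be arbitrarily large. The rate $s^2/m$ is optimal for $s\le1$. The number of dependencies at which this failure becomes possible is $\Theta(\log m/\log\log m)$.

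## 1 Introduction

Data programming replaces hand labels by the votes of user-written heuristics (Ratner et al., 2016). A generative label model is fit to the votes, and its posterior supervises a downstream classifier. Heuristics often interact, so the user may add dependency factors to the label model. One would expect a nearly complete list of correct dependencies to be better than an empty one.

Rühling Cachay et al. (2021) observed that adding more than a few sensible dependencies lowered test performance on two text tasks. They also proved three bounds: on the posterior, on its KL divergence, and on the downstream risk. Each contains the distance between the learned and the true weights, which their analysis does not control. They left a theoretical explanation of the deterioration open.

The natural improvement would replace that distance by a moderate multiple of the strength of the omitted dependencies. We determine how far this is possible.

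**Contributions** For the posterior and KL bounds, no such improvement exists, even with a multiple polynomial in the size of the model. The counterexample uses unlimited data, and every dependency it models is a true one. The risk bound can be improved: given $m$ accurate independent LFs and omitted strength $s\le1$, the worst case is $\Theta(s^2/m)$, up to exponentially small terms. Finally, we locate the point at which a partial structure becomes dangerous. For inverse-polynomial $s$, the error decays exponentially in $m$ with up to $c\log m/\log\log m$ dependencies. It can decay only polynomially with $C\log m/\log\log m$ of them.

## 2 Related Work

**Data programming** We use the factor graph of Ratner et al. (2016), with the dependency types of Rühling Cachay et al. (2021). For conditionally independent sources, the optimal aggregation error is exponentially small in their number (Gao et al., 2016). Balasubramanian et al. (2026) give Curie–Weiss models in which ignoring dependence costs a constant excess risk. In our example, ignoring dependence is nearly optimal and modeling almost all of it is harmful.

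**Structure learning** Dependencies can be estimated from unlabeled votes (Bach et al., 2017; Varma et al., 2019), but weak ones may be missed. The closest analysis of partial recovery is by Chen et al. (2021). For moment estimators and $d$ disjoint dependent pairs, they bound the standing bias by $O(d/m)$, and by $O((d-d')/(m-2d'))$ once $d'$ pairs are recovered. We show that likelihood fitting on general structures admits no comparable cross-entropy guarantee.

**Model misspecification** Fu et al. (2020) bound the downstream risk with a KL term for misspecification. Our lower bound rests on the ill-conditioned 0/1 matrices of Alon and Vu (1997), which extend a construction of Håstad (1994). Straszak and Vishnoi (2019) already used these matrices to force exponentially large parameters in maximum entropy problems. Franks and Reichenbach (2021) obtained a similar effect for array scaling. Both results concern convex optimization at exponentially high precision. Here the factors are pairwise, the label is latent, and the data come from a model with polynomial weights and just one additional factor. The large weights produce wrong labels, even when the likelihood is optimized only to precision $\Theta(s^2)$. Our upper bound uses the fact that weighted least squares solutions are bounded uniformly in the weights (Stewart, 1989; Ben-Tal and Teboulle, 1990).

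## 3 Problem setup

Let $y\in\{-1,1\}$ be the label and $\lambda$ the vector of votes, with entries in $\{-1,0,1\}$. Put $z=y\lambda$, so that $z_j$ records whether LF $j$ is wrong, abstains, or is right. A *dependency* $\phi_e$ is a $\{-1,0,1\}$-valued function of two coordinates of $z$. This covers all five types of Rühling Cachay et al. A set $S$ of dependencies defines the family $\mathcal F_S$ of distributions

$$
q(z)\propto\exp\Big(\sum_j(\theta_jz_j+\pi_jz_j^2)+\sum_{e\in S}\mu_e\phi_e(z)\Big),
$$

with accuracy weights $\theta$, propensity weights $\pi$ and dependency weights $\mu$. The label is uniform and independent of $z$. The law of the votes and the posterior are therefore

$$
\bar q(\lambda)=\frac{q(\lambda)+q(-\lambda)}2,\qquad q(y\mid\lambda)=\frac{q(z)}{q(z)+q(-z)}.
$$

The data follow $p\in\mathcal F_T$, and the user models $S$, where $|S\cup T|\le M$. The *omitted strength* is $s=\sum_{e\in T\setminus S}|\mu_e|$, computed with the true weights.

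The LFs consist of $m$ *free* LFs, which occur in no dependency, and a *block* of at most $2M$ others. For a fixed $\alpha>0$, each free $z_j$ takes each of its three values with probability at least $\alpha$, and $\mathbb E_pz_j\ge\alpha$. Throughout, $m$ is sufficiently large, and $c,C>0$ are constants depending only on $\alpha$.

We call $q$ *oriented* if $\sum_{j\text{ free}}\mathbb E_qz_j\ge0$. This is the usual convention that resolves the global label swap. With unlimited unlabeled data, maximum likelihood minimizes

$$
U(q)=\mathrm{KL}(\bar p\,\|\,\bar q).
$$

A *fit with structure $S$* is any oriented $q\in\mathcal F_S$ whose $U(q)$ is within $e^{-m}$ of the infimum over such models. We write $\mathrm{KL}_{\rm post}(q)=\mathbb E_p\log[p(y\mid\lambda)/q(y\mid\lambda)]$.

The downstream setting is that of Rühling Cachay et al. The loss takes values in $[0,1]$, and $y$ is independent of the features given $\lambda$. The parameter $w^*$ minimizes the true risk $R$. The parameter $\hat w$ minimizes, up to an error $\gamma$, the risk under labels drawn from $q(\cdot\mid\lambda)$. Our upper bounds hold for every such downstream problem. In Theorem 1 and Proposition 3 we take the features to be $\lambda$, allow all classifiers, use the 0–1 loss, and set $\gamma=0$.

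## 4 Theoretical analysis

Let $\Delta$ be the $\ell_1$ distance between the true and fitted accuracy and dependency weights. The arguments of Rühling Cachay et al. give

$$
|p(y\mid\lambda)-q(y\mid\lambda)|\le\Delta/2,\qquad \mathrm{KL}_{\rm post}(q)\le2\Delta,\qquad R(\hat w)-R(w^*)\le\gamma+2\Delta. \tag{1}
$$

They state these bounds with half this coefficient on the dependency weights. That version needs factors that change by at most 1 when $y$ flips, whereas the priority, bolstering and negated factors can change by 2.

**Lower bounds under one omitted dependency** All proofs are in Appendix A.

**Theorem 1.** *Let $M\le m^{1/6}$ and $mM^{-cM}\le s\le1$. For any $m$ free LFs, there is a true model with a set $T$ of at most $M$ fixing and negated dependencies that has the following properties. All accuracy and dependency weights are positive, and every LF is better than random. One dependency has weight $s$. Let $S$ consist of all the others.*

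*(i) Every fit $q$ with structure $S$, with accuracy weights $\hat\theta$, satisfies*

$$
\|\hat\theta-\theta\|_\infty\ge sM^{cM},\qquad \max_\lambda|p(y\mid\lambda)-q(y\mid\lambda)|\ge1-e^{-cm}, \tag{2}
$$

$$
\mathrm{KL}_{\rm post}(q)\ge\frac{s^3M^{cM}}m,\qquad R(\hat w)-R(w^*)\ge\frac{cs^2}m. \tag{3}
$$

*The same holds for every oriented $q\in\mathcal F_S$ whose $U(q)$ is within $cs^2$ of the infimum.*

*(ii) For every fit with structure $\emptyset$ or $T$, both $\mathrm{KL}_{\rm post}(q)$ and $R(\hat w)-R(w^*)$ are at most $e^{-cm}$.*

**Matching bounds on the generalization risk** The next bounds contain no learned weights. They allow $S$ to include superfluous dependencies.

**Theorem 2.** *For every true model and every $S$, each fit satisfies*

$$
R(\hat w)-R(w^*)\le\gamma+\frac{C\min(s,s^2)}m+e^{-cm}. \tag{4}
$$

*The middle term can be dropped if $(1+s)(5M+2)!\le cm$. It can also be dropped if $S=\emptyset$ and $(1+s)(2M+1)\le cm$.*

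**Bounds with labeled data** The amplification persists when true labels are available. The *labeled fit* is the minimizer of $\mathrm{KL}(p\|q)$ over $\mathcal F_S$.

**Proposition 3.** *The labeled fit always satisfies $\max_z|\log(p(z)/q(z))|\le s\,(5M+2)!$. For $M,s$ as in Theorem 1, there is a model of the kind described there whose labeled fit with structure $S$ satisfies (2) and $R(\hat w)-R(w^*)\ge sM^{-CM}$.*

**Interpretation** Taking $M=\lfloor m^{1/6}\rfloor$ shows that $\Delta$ cannot be replaced by $s\cdot\mathrm{poly}(m)$ in the first two bounds of (1). In the third bound, for $s\le 1$, it can be replaced by $Cs^2/m+e^{-cm}$, and (3) shows that this order is optimal.

Now let $s\le1$ be at least a fixed negative power of $m$. By Theorem 2, the excess risk is exponentially small when $M\le c\log m/\log\log m$. By Theorem 1, it need not be once $M$ is a large enough multiple of $\log m/\log\log m$.

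For example, take $s=1/m$. With $O(\log m/\log\log m)$ true dependencies, omitting only the weakest can give cross-entropy above $m^{10}$. Omitting all of them gives cross-entropy $e^{-\Omega(m)}$.

## 5 The construction

We describe the idea here and give the details in Appendices A.4 and A.5.

A target LF $a$ is joined by negated dependencies to $d$ helper LFs. In the label model, the log-odds that $a$ is right are an affine function of the helpers' firing pattern in $\{0,1\}^d$. The accuracy weight of $a$ determines the intercept, which is the value when no helper fires.

Further true dependencies make the helpers follow a Boolean circuit of size $O(d)$. The circuit produces $d+1$ common patterns and the rare empty pattern. The common patterns form a very flat simplex, with respect to which the origin has affine coordinates as large as $d^{\Omega(d)}$.

The omitted dependency shifts the log-odds by $O(s)$ on some common patterns. An affine function can reproduce this shift exactly on all common patterns, but its intercept must then move by $sd^{\Omega(d)}$. After that move, LF $a$ outvotes all free LFs whenever no helper fires.

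Reproducing the shift gains order $s^2$ in expected log-likelihood. A point on which $a$ is wrongly trusted costs only $O(m)$, since the model can explain it by the opposite label. The move is therefore profitable when the empty pattern has probability a small multiple of $s^2/m$.

## 6 Discussion and Future Work

**Discussion** Deterioration from adding dependencies requires neither sampling noise nor a false dependency. True dependencies can be used to imitate a missing one, and the imitation can extrapolate badly to rare vote patterns. This gives a worst-case justification for the advice of Rühling Cachay et al. to model few dependencies.

The example is extremal. Its helper LFs are nearly deterministic, and its weights are polynomial in $M$. We report no experiments and do not claim that this mechanism caused the losses they observed. Our statements concern near-maximizers of the unregularized population likelihood.

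**Future work** It remains to find the leading constant in the threshold, and to determine which dependency graphs allow only polynomial amplification. Guarantees for regularized or early-stopped fits would also be useful.

## A Proofs of the theoretical analysis

### A.1 Problem setup recap

Every model factors as $q=q_F\otimes q_B$ over the free LFs and the block, and $q_F$ is a product measure. Put

$$
N(z)=\sum_{j\text{ free}}z_j,\qquad \Gamma=\frac{\alpha^2m}{128},\qquad \eta=e^{-4\Gamma}.
$$

For any distributions $P,Q$ and event $A$, data processing and $\log t\ge1-1/t$ give

$$
\mathrm{KL}(P\|Q)\ge P(A)\log\frac{P(A)}{Q(A)}-P(A). \tag{5}
$$

**Lemma 1** (Majority vote). *If $q$ is oriented and $U(q)\le\Gamma$, then $q(N\le0)\le\eta$. In particular, $p(N\le0)\le\eta$.*

**Proof** By Hoeffding's inequality, a deviation of $N$ by $\alpha m/4$ in a given direction has probability at most $\eta$. It thus suffices to show $\mathbb E_qN\ge\alpha m/4$. Otherwise, the event $|N(\lambda)|\ge\alpha m/2$ has $\bar q$-probability at most $2\eta$. Its $\bar p$-probability is at least $1/2$. Then (5) gives $U(q)\ge\frac12(4\Gamma-\log4-1)>\Gamma$, a contradiction. ∎

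**Lemma 2** (Common events are fitted). *Let $q$ be oriented with $U=U(q)\le m^{1/3}$. If $A_1,\dots,A_k$ are disjoint events for $z$ with $p(A_i)\ge m^{-1/3}$, then*

$$
\sum_ip(A_i)\Big|\log\frac{q(A_i)}{p(A_i)}\Big|\le2U+3\sqrt U+e^{-2\Gamma}.
$$

*Consequently, for all $z_F$,*

$$
\Big|\log\frac{q_F(z_F)}{q_F(-z_F)}\Big|\le Cm(1+U). \tag{6}
$$

**Proof** Multiply $\lambda$ by the sign of $N(\lambda)$, using a fair coin at ties. Let $\tilde p,\tilde q$ be the resulting laws under $\bar p,\bar q$. Then $\mathrm{KL}(\tilde p\|\tilde q)\le U$. The product equals $z$ whenever $N(z)>0$. By Lemma 1, $\tilde p$ and $\tilde q$ are therefore within $\eta$ of $p$ and $q$ in total variation.

In particular, $\tilde p(A_i)\ge p(A_i)/2$, and (5) gives $\tilde q(A_i)\ge\exp(-3m^{2/3})\ge e^{-\Gamma}$. Replacing $p,q$ by $\tilde p,\tilde q$ thus changes each logarithm by at most $e^{-2\Gamma}$.

Complete the $A_i$ to a partition. On it, $\log t\le t-1$ and Pinsker's inequality give

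$$
\sum\tilde p\Big|\log\frac{\tilde q}{\tilde p}\Big|\le U+2\sum\tilde p\Big(\log\frac{\tilde q}{\tilde p}\Big)_+\le U+2\sum(\tilde q-\tilde p)_+\le U+\sqrt{2U}.
$$

The first claim follows. For (6), apply it to the three values of each free LF and sum over these LFs. ∎

Define the set of points that $q$ fails to label confidently and correctly, and its probability:

$$
E=\{z:q(-z)\ge e^{-\Gamma}q(z)\},\qquad\varepsilon(q)=p(E).
$$

Let $E_+=E\cap\{N>0\}$. Under the hypotheses of Lemma 1,

$$
\sum_{z\in E_+}\big(q(z)+q(-z)\big)\le2e^\Gamma q(N<0)\le2e^{-3\Gamma}. \tag{7}
$$

### A.2 Proof of the generalization risk bound

***Bound*** Every oriented $q$ satisfies

$$
\varepsilon(q)\le U(q)/\Gamma+2e^{-\Gamma},\qquad R(\hat w)-R(w^*)\le\gamma+2\varepsilon(q)+8e^{-\Gamma}. \tag{8}
$$

Every fit satisfies (4).

***Proof*** For the first inequality we may assume $U(q)\le\Gamma$. The event $\lambda\in E_+\cup-E_+$ has $\bar p$-probability $t\ge p(E_+)$. By (7), its $\bar q$-probability is at most $2e^{-3\Gamma}$. Either $t<e^{-\Gamma}$, or (5) gives $U(q)\ge t(2\Gamma-\log2-1)\ge t\Gamma$. Since $\varepsilon(q)\le t+\eta$, the inequality follows. In particular, $\varepsilon(p)\le2e^{-\Gamma}$.

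Outside $E$ we have $q(-y\mid\lambda)\le e^{-\Gamma}$. Hence

$$
\mathbb E_p|p(y\mid\lambda)-q(y\mid\lambda)|\le\mathbb E_p\,p(-y\mid\lambda)+\mathbb E_p\,q(-y\mid\lambda)\le\varepsilon(q)+4e^{-\Gamma}.
$$

For every $w$, the left side bounds the difference between $R(w)$ and the risk under labels drawn from $q$. Applying this at $\hat w$ and $w^*$ gives the second inequality.

Let $q^0\in\mathcal F_S$ be obtained from $p$ by setting the omitted weights to zero. It is oriented, and $p\propto q^0e^f$ with $|f|\le s$. By the trivial bound and Hoeffding's lemma,

$$
U(q^0)\le\mathrm{KL}(p\|q^0)=\log\mathbb E_pe^{-(f-\mathbb E_pf)}\le\min(2s,s^2/2). \tag{9}
$$

Now (4) follows from (8). ∎

### A.3 Proof of the bound for few dependencies

In this subsection, $\mathcal F_S$ is restricted to the block, and $\operatorname{osc}f=\max f-\min f$.

**Lemma 3** (Amplification). *Let $P$ be a positive distribution on the block, $Q$ its labeled fit, and $Q^0\in\mathcal F_S$. Put $t=\operatorname{osc}\log(P/Q^0)$. Then*

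$$
|\log(P/Q)|\le(5M+2)!\,t/2.
$$

*If $S=\emptyset$, then also $\log(P/Q)\le(2M+1)t$.*

**Proof** The labeled fit exists because $P$ is positive. Choose a basis for the span of the factors and the constant function from among these functions. Let $X$ be its matrix of values. It has $D\le5M+1$ columns and entries in $\{-1,0,1\}$.

Subtract the same constant from $\log(P/Q^0)$ and $\log(Q/Q^0)$ to obtain functions $f$ and $Xu$ with $\|f\|_\infty=t/2$. Then $\log(P/Q)=f-Xu$. By the mean value theorem, $P-Q=\Omega(f-Xu)$ for a positive diagonal matrix $\Omega$. The likelihood equations $X^\top(P-Q)=0$ become $X^\top\Omega Xu=X^\top\Omega f$.

Let $X^{(i)}$ be $X$ with column $i$ replaced by $f$. Cramer's rule and the Cauchy–Binet formula give

$$
u_i=\frac{\sum_J\det\Omega_J\,\det X_J\,\det X^{(i)}_J}{\sum_J\det\Omega_J\,(\det X_J)^2},
$$

where $J$ runs over sets of $D$ rows and $\Omega_J$ is the principal submatrix. We have $|\det X_J^{(i)}|\le D!\,t/2$, and integrality gives $|\det X_J|\le(\det X_J)^2$. Thus $|u_i|\le D!\,t/2$, and

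$$
\|f-Xu\|_\infty\le(1+D\cdot D!)\,t/2\le(D+1)!\,t/2.
$$

If $S=\emptyset$, then $Q$ is the product of the at most $2M$ marginals of $P$. Since $e^{-t}\le P/Q^0\le e^t$, each marginal is at least $e^{-t}$ times that of $Q^0$. Hence $P/Q\le e^{(2M+1)t}$. ∎

Let $\Lambda=2M+1$ if $S=\emptyset$, and $\Lambda=(5M+2)!$ otherwise. Let $\kappa=\min_{Q\in\mathcal F_S}\mathrm{KL}(p_B\|Q)$. The next lemma limits what a model can gain by disregarding part of the data.

**Lemma 4** (Discarding data). *Let $\tau$ map block configurations to $[0,1]$, and let $\varepsilon=\sum p_B(1-\tau)$. Every $Q\in\mathcal F_S$ satisfies*

$$
\sum p_B\,\tau\log\frac{p_B}Q\ge\kappa-3\Lambda(1+s)\varepsilon.
$$

**Proof** For $0<t\le1$, put $\tau_t=\tau+t(1-\tau)\in[t,1]$ and

$$
\Phi(t)=\min_{Q\in\mathcal F_S}\sum p_B\,\tau_t\log\frac{p_B}Q.
$$

The minimizer $Q_t$ is the labeled fit of $P_t\propto p_B\tau_t$. We have $\operatorname{osc}\log(P_t/q^0_B)\le2s+\log(1/t)$ and $p_B\le P_t/t$. Lemma 3 therefore gives

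$$
\log(p_B/Q_t)\le2\Lambda s+(\Lambda+1)\log(1/t).
$$

For $t\le1/2$, using $Q_t$ as a candidate at $2t$ yields

$$
\Phi(2t)\le\Phi(t)+t\varepsilon\big[2\Lambda s+(\Lambda+1)\log(1/t)\big].
$$

Sum over $t=2^{-1},\dots,2^{-k}$ and use $\sum_ii2^{-i}=2$. This gives $\kappa=\Phi(1)\le\Phi(2^{-k})+3\Lambda(1+s)\varepsilon$. Bound $\Phi(2^{-k})$ by the value at the given $Q$, and let $k\to\infty$. ∎

***Bound*** If $\Lambda(1+s)\le\Gamma/12$, every fit has $\varepsilon(q)<e^{-\Gamma}$. With (8), this completes Theorem 2.

***Proof*** By (9), $U(q)\le\Gamma$. Combining $p_F$ with the labeled fit of $p_B$ also shows $U(q)\le\kappa+e^{-m}$. Suppose that $\varepsilon=\varepsilon(q)\ge e^{-\Gamma}$. We have

$$
U(q)=\sum_zp(z)\log\frac{p(z)+p(-z)}{q(z)+q(-z)}\ge\sum_zp(z)\log\frac{p(z)}{q(z)+q(-z)}.
$$

Split the last sum into three parts.

* The set $E_+$ has mass at least $\varepsilon-\eta\ge\varepsilon/2$. By (7) and the log-sum inequality, it contributes at least $\frac\varepsilon2(2\Gamma-\log4)\ge\varepsilon(\Gamma-1)$.
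* The set $E\setminus E_+$ has mass $t\le\eta$. By the log-sum inequality, it contributes at least $t\log(t/2)\ge-2\sqrt\eta\ge-\varepsilon$.
* Outside $E$, the denominator is at most $(1+e^{-\Gamma})q(z)$. This part contributes at least

$$
\sum_{z\notin E}p(z)\log\frac{p_F(z_F)}{q_F(z_F)}+\sum_{z\notin E}p(z)\log\frac{p_B(z_B)}{q_B(z_B)}-\varepsilon.
$$

The first of these two sums is at least $\sum_{z\notin E}p(z)(1-q_F/p_F)\ge-\varepsilon$. Lemma 4 bounds the second, with $\tau(z_B)=p(E^c\mid z_B)$. Altogether,

$$
U(q)\ge\kappa+\varepsilon\big(\Gamma-4-3\Lambda(1+s)\big)\ge\kappa+\varepsilon\Gamma/2>\kappa+e^{-m},
$$

a contradiction. ∎

### A.4 Construction of the example

We use the following theorem of Alon and Vu (1997). The largest absolute value of an entry of the inverse of an invertible $\ell\times\ell$ matrix with entries in $\{0,1\}$ is $\ell^{(1/2+o(1))\ell}$.

Consider a circuit of two-input AND and OR gates with $n$ inputs. Its *wires* are the inputs and the gate outputs. For $1\le i\le n$, *state $i$* is the evaluation in which only input $i$ is on. In *state 0*, every wire is off.

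**Lemma 5** (A flat simplex from a small circuit). *Let $d=\ell^2$ be large and $n=d+1$. There is such a circuit with $O(d)$ gates and distinct wires $o_1,\dots,o_d,o_*$ with the following properties. Let $V_{ik}$ and $\psi_i$ be the values of $o_k$ and $o_*$ in state $i\ge1$.*

1. *The $n\times n$ matrix $[\mathbf 1\ V]$ is invertible.*
2. *The vector $r$ defined by $r^\top\mathbf 1=1$ and $r^\top V=0$ has $K:=\|r\|_1\in[d^{d/5},n!]$.*
3. *We have $\psi_i=1$ exactly when $r_i<0$. Hence $r^\top\psi=-(K-1)/2$.*
4. *Every wire is on in some state.*

**Proof** Choose an invertible $\ell\times\ell$ 0/1 matrix $A_0$ with $\chi=|(A_0^{-1})_{jk}|\ge\ell^{2\ell/5}$. Let $J$ have a single nonzero entry, a 1 in position $(k,j)$. Let $A$ be the $d\times d$ block bidiagonal matrix with $\ell$ diagonal blocks $A_0$ and superdiagonal blocks $J$. The top right block of $A^{-1}$ is $\pm A_0^{-1}(JA_0^{-1})^{\ell-1}$. Its $(j,k)$ entry has absolute value $\chi^\ell\ge d^{d/5}$.

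The rows of $A$ and the zero vector are $n$ affinely independent points. The affine coordinates of the $j$th unit vector with respect to them include row $j$ of $A^{-1}$. Apply $t\mapsto1-t$ to coordinate $j$ of all $n$ points, and let the results be the rows of $V$. This map preserves affine coordinates and sends the $j$th unit vector to the origin. Property 1 and the lower bound on $K$ follow. By Cramer's rule, the entries of $[\mathbf 1\ V]^{-1}$ are at most $d!$ in absolute value, so $K\le n!$.

Index the first $d$ inputs by a block and a row within it. Build the following wires:

* for each block, the OR of its inputs;
* for each row index, the OR of its inputs across blocks;
* for each column of $A_0$, the OR of the row wires at which that column is 1;
* the AND of each block wire with each column wire.

Each step uses at most $d$ gates, and the last produces the columns of the block diagonal part of $A$. The superdiagonal entries need $\ell-1$ more OR gates. Column $j$ of $V$ and the vector $\psi$ are each computed directly as an OR of at most $n$ inputs.

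All these ORs are nonempty, because the matrices are invertible and $K>1$. Each AND is on in some state because $A_0$ has no zero column. The designated wires are distinct because the columns of $V$ are independent and $r^\top\psi\ne0$. ∎

**Encoding the circuit** Let $e_1,\dots,e_n$ be the inputs. Add prefix wires $t_i=t_{i-1}\vee e_i$ for $i\ge2$, where $t_1=e_1$. Following the standard quadratization of Rosenberg (1975), give a gate with inputs $u,v$ and output $o$ the penalty

$$
uv-2uo-2vo+3o\quad\text{(AND)},\qquad u+v+o+uv-2uo-2vo\quad\text{(OR)}.
$$

On 0/1 values, each penalty is zero if the gate is evaluated correctly and at least 1 otherwise. Let $G$ be the sum of these penalties and of the terms $t_{i-1}e_i$. Then $G$ vanishes on states $0,\dots,n$ and is at least 1 on every other 0/1 assignment. The absolute values of its coefficients sum to $O(d)$.

The block has one LF for each wire and one further LF $a$. On $\{0,1\}^2$, Appendix B gives

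$$
\phi^{\rm Neg}_{u,v}=-z_uz_v,\qquad\phi^{\rm Fix}_{u,v}+z_v^2=z_uz_v.
$$

Hence some combination $H_0$ of propensity factors and $O(d)$ fixing and negated factors equals $-G$ on 0/1 assignments. Its dependency weights are positive and sum to $O(d)$, and $|H_0|=O(d)$. Set

$$
H=H_0-(1+\max|H_0|)\Big(1-z_a^2+\sum_{v\text{ wire}}\frac{z_v^2-z_v}2\Big).
$$

Call a block configuration *valid* if $z_a=\sigma\in\{-1,1\}$ and the wires are in some state $i$. Denote it by $(\sigma,i)$. Then $H=0$ on valid configurations, and $-O(d^2)\le H\le-1$ on all others.

Choose the largest square $d$ with $C_0d\le M$. The absolute constant $C_0$ is large enough that the block has at most $M$ LFs and at most $M$ dependencies, including the $d+1$ added below. For small enough $c$, the hypotheses of Theorem 1 give

$$
d\to\infty\text{ as }m\to\infty,\qquad K\ge M^{3cM},\qquad sK\ge mM^{2cM},\qquad\log K=O(d\log d)=o(m). \tag{10}
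$$

**Two block distributions** Let $\beta>0$ be a small constant, fixed later, and let $\beta K^{-2}\le\delta\le1/2$. Define state probabilities

$$
\nu_0=\delta,\qquad\nu_i=(1-\delta)\Big(\frac{|r_i|}{2K}+\frac1{2n}\Big)\quad(i\ge1).
$$

Consider block distributions proportional to

$$
\exp\Big(LH+\theta_az_a+\sum_{k=1}^d\xi_k\phi^{\rm Neg}_{a,o_k}+\xi_*\phi^{\rm Neg}_{a,o_*}+\sum_{i=1}^n\rho_iz_{e_i}^2\Big). \tag{11}
$$

At $(\sigma,i)$ the exponent is $\sigma h_i+\rho_i$, where $\rho_0=0$ and

$$
h_0=\theta_a,\qquad h_i=\theta_a-(V\xi)_i-\xi_*\psi_i\quad(i\ge1).
$$

We always take $\rho_i=\log\frac{\nu_i\cosh h_0}{\nu_0\cosh h_i}$. Conditionally on validity, $(\sigma,i)$ then has probability $\nu_ie^{\sigma h_i}/(2\cosh h_i)$.

The **true block** $p_B$ is given by

$$
\theta_a=3,\qquad\xi_k=1/d,\qquad\xi_*=s,\qquad L=d^3.
$$

Let $T$ be its set of dependencies, and let $S$ omit only $\phi^{\rm Neg}_{a,o_*}$.

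Here $1\le h_i\le3$, and the terms of (11) other than $LH$ are $O(d^2\log d)$ in absolute value. There are $3^{O(d)}$ configurations, so

$$
p_B(\text{invalid})\le e^{-d^3/2},\qquad p_B(\sigma,i)\ge e^{-8}\nu_i,\qquad\min p_B\ge e^{-O(d^5)}. \tag{12}
$$

All accuracy and dependency weights are positive, and the dependency weights sum to $O(d^4)$. By (12), property 4 and $h_i\ge1$, every LF has $\mathbb E_pz_j>0$.

For the **comparison block** $q_B^\circ$, write $\psi=g_0\mathbf 1+Vg$. Then $g_0=r^\top\psi=-(K-1)/2$ and $|g_k|\le n!$. Take

$$
\theta_a=3-sg_0,\qquad\xi_k=1/d+sg_k,\qquad\xi_*=0.
$$

This leaves $h_i$ unchanged for all $i\ge1$, and gives $h_0=3+s(K-1)/2$. The terms of (11) other than $LH$ are now bounded in absolute value by some $Y=e^{O(d\log d)}$. Take $L=2Y+d^3$. Then

$$
q_B^\circ(\text{invalid})\le e^{-d^3/2},\qquad\max(-\log q_B^\circ)\le e^{O(d\log d)}.
$$

Conditionally on validity, $p_B$ and $q_B^\circ$ agree at each $(\sigma,i)$ with $i\ge1$. Therefore

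$$
\sum_{z_B\ne(\pm1,0)}p_B\log\frac{p_B}{q_B^\circ}\le e^{-d^3/2}\big(2+e^{O(d\log d)}\big)\le\delta. \tag{13}
$$

We also have

$$
q_B^\circ(1,0)\ge\delta/4,\qquad q_B^\circ(-1,0)\ge\tfrac14\delta e^{-6-sK}. \tag{14}
$$

The model $q^\circ=p_F\otimes q_B^\circ$ is an oriented member of $\mathcal F_S$.

### A.5 Proof of the lower bounds

**Lemma 6** (A good likelihood forces a large weight). *There is a constant $c_1\in(0,1]$, independent of $\beta$ and $\delta$, such that every oriented $q\in\mathcal F_S$ with $U(q)\le c_1s^2$ satisfies (2) and*

$$
R(\hat w)-R(w^*)\ge e^{-9}\delta,\qquad\mathrm{KL}_{\rm post}(q)\ge e^{-10}\delta sK.
$$

**Proof** For $i\ge1$, let $\hat h_i=\frac12\log[q_B(1,i)/q_B(-1,i)]$. The only factors in $\mathcal F_S$ that depend on the sign of $z_a$ are its accuracy factor and the $\phi^{\rm Neg}_{a,o_k}$. Hence $\hat h_i=\hat\theta_a-(V\hat\xi)_i$. With $h_i$ denoting the true values, Lemma 5 gives

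$$
\sum_{i\ge1}r_i\hat h_i=\hat\theta_a,\qquad\sum_{i\ge1}r_ih_i=3+\frac{s(K-1)}2.
$$

By (12), each $(\sigma,i)$ with $i\ge1$ has probability at least

$$
\frac{e^{-8}}4\Big(\frac{|r_i|}K+\frac1n\Big)\ge m^{-1/3}.
$$

Lemma 2 therefore gives

$$
\Big|\hat\theta_a-3-\frac{s(K-1)}2\Big|\le\frac12\sum_{i\ge1,\ \sigma}|r_i|\Big|\log\frac{q_B(\sigma,i)}{p_B(\sigma,i)}\Big|\le CK\big(\sqrt{U(q)}+e^{-2\Gamma}\big).
$$

By (10), $s\ge1/K=e^{-o(m)}$. For small $c_1$, the right side is thus at most $sK/8$. It follows that $\hat\theta_a-3\ge sK/4$, which gives the first half of (2).

If $z_B=(-1,0)$, then $-z_B=(1,0)$, because all wires abstain. By (6) and (10), for every $z_F$,

$$
\log\frac{q(z)}{q(-z)}\le-2\hat\theta_a+Cm\le-\frac{sK}4.
$$

So the true label has fitted posterior at most $e^{-sK/4}$ on an event of probability at least $e^{-8}\delta$. On this event, the downstream classifier errs and the log loss is at least $sK/4$.

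Majority vote over the free LFs shows that $R(w^*)\le\eta$. By Fano's inequality, the conditional entropy of $y$ given $\lambda$ is then at most $e^{-\Gamma}$. Both quantities are negligible compared with $\delta\ge\beta K^{-2}$. The risk and KL bounds follow.

Finally, take $z_B=(-1,0)$ and $z_F=\mathbf 1$. Then $p(z)/p(-z)\ge e^{-6}(1+\alpha)^m$. The true posterior of $y$ is $1-e^{-\Omega(m)}$ and the fitted one is at most $e^{-m}$. This gives the second half of (2). ∎

***Proof of Theorem 1(i)*** Take $\delta=\beta s^2/m$, which is at least $\beta K^{-2}$ by (10). Draw $z\sim p$ and negate it if $z_B=(-1,0)$. Call the resulting law $p'$. Then $\bar p'=\bar p$, so $U(q^\circ)\le\mathrm{KL}(p'\|q^\circ)$.

Under $p'$, the block configuration $(-1,0)$ has mass zero and $(1,0)$ has mass at most $\delta$. On the latter, (14) gives $q^\circ(z)\ge\alpha^m\delta/4$, so $p'/q^\circ\le4\alpha^{-m}$. Elsewhere $p'=p$. With (13),

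$$
U(q^\circ)\le\delta+\delta\log(4\alpha^{-m})\le C\beta s^2.
$$

Fix $\beta$ so that this is at most $c_1s^2/2$. Lemma 6 then applies to every oriented model within $c_1s^2/2$ of the infimum. This includes every fit, since $s=e^{-o(m)}$. Substituting $\delta$ and using (10) gives (2) and (3). ∎

***Proof of Theorem 1(ii)*** With structure $T$, we have $U(q)\le e^{-m}$, so (8) gives $\varepsilon(q)\le3e^{-\Gamma}$. With structure $\emptyset$, the omitted strength is $O(d^4)$. Since $(2M+1)\cdot O(d^4)=O(m^{5/6})$, Appendix A.3 gives $\varepsilon(q)<e^{-\Gamma}$. In both cases the risk bound follows from (8).

For the KL bound, comparison with the uniform block distribution gives $U(q)=O(M)$. By (6), the free LFs contribute at most $m^2$ in absolute value to the fitted log-odds.

By (12), each block configuration has probability at least $e^{-O(m^{5/6})}>\varepsilon(q)$. It therefore occurs in some $z\notin E$. For that $z$ we have $q(z)\ge q(-z)$, so $\log[q_B(z_B)/q_B(-z_B)]\ge-m^2$. It follows that $\log[q(z)/q(-z)]\ge-2m^2$ for all $z$. Hence

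$$
\mathrm{KL}_{\rm post}(q)\le\mathbb E_p\log\Big(1+\frac{q(-z)}{q(z)}\Big)\le e^{-\Gamma}+\varepsilon(q)(2m^2+1)\le e^{-cm}.\qquad∎
$$

### A.6 Proof of the bounds with labeled data

***Proof of Proposition 3*** The labeled fit has $q_F=p_F$ and is therefore oriented. The upper bound is Lemma 3 with $P=p_B$, $Q^0=q_B^0$ and $t\le2s$.

For the lower bound, use the construction with $\delta=\beta s/K$. By (13) and (14),

$$
U(q)\le\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|q^\circ)\le\delta(sK+9)\le2\beta s^2.
$$

With $\beta=c_1/2$, Lemma 6 gives (2) and excess risk at least $e^{-9}\beta s/K\ge sM^{-CM}$. ∎

## B Factor Definitions

The example uses the *fixing* factor of Ratner et al. (2016) and the *negated* factor of Rühling Cachay et al. (2021). We take both as defined in the latter paper and write them in terms of $z=y\lambda$:

$$
\phi^{\rm Fix}_{j,k}=\begin{cases}+1&\text{if }(z_j,z_k)=(-1,1),\\-1&\text{if }z_j=0\text{ and }z_k\ne0,\\0&\text{otherwise,}\end{cases}
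$$

$$
\phi^{\rm Neg}_{j,k}=\begin{cases}+1&\text{if }(z_j,z_k)=(-1,1),\\-1&\text{if }(z_j,z_k)=(1,-1)\text{ or }z_j=z_k\ne0,\\0&\text{otherwise.}\end{cases}
$$

If $z_k\in\{0,1\}$, then $\phi^{\rm Neg}_{j,k}=-z_jz_k$. If also $z_j\in\{0,1\}$, then $\phi^{\rm Fix}_{j,k}=z_jz_k-z_k^2$.
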